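# Why does the jackknife break the quadratic barrier? A short proof for $Z$-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Su, Mou, Ding and Wainwright proved that the jackknife estimate of a smooth functional of a $d$-dimensional $Z$-estimator is asymptotically linear once the sample size $n$ exceeds $d^{3/2}$ by logarithmic factors. We give a short, self-contained proof of their finite-sample bound. It keeps their regularity conditions, weakens the sample size requirement, and lowers the power of the logarithm from $13/2$ to $4$. A deterministic inequality, obtained by averaging over a Gaussian direction, controls all leave-one-out increments together. A random split of the sample then handles the remaining quadratic form, with no need for operator norm concentration of the empirical Hessian. The only concentration inequality used is a scalar moment bound, which we also prove. Their expansion of the plug-in estimator follows as a by-product.

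## 1 Introduction

The jackknife [Que56] estimates the bias of a statistic by recomputing it with each observation removed in turn. For a quadratic statistic its effect is transparent: it deletes the diagonal terms, which carry the bias [Efr82]. A smooth functional of a $Z$-estimator is nearly quadratic. In high dimensions, the difficulty is to show that the approximation errors stay small after they are summed over $n$ refits.

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, with $n\ge2$. Let $\Theta\subseteq\mathbb R^d$ be open and convex, and let $\theta^*\in\Theta$ satisfy $\mathbb E\,h(Z,\theta^*)=0$ for an $\mathbb R^d$-valued function $h$. Write $h_i(\theta):=h(Z_i,\theta)$. The $Z$-estimate $\widehat\theta\in\Theta$ and the leave-one-out (LOO) estimates $\theta_i\in\Theta$ satisfy

$$\sum_{j=1}^n h_j(\widehat\theta)=0\qquad\text{and}\qquad\sum_{j\ne i}h_j(\theta_i)=0. \tag{1}$$

For a real-valued functional $\tau$, the plug-in estimate of $\tau(\theta^*)$ is $\tau(\widehat\theta)$, and the jackknife estimate is

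$$\widehat\tau_{\rm jac}:=n\,\tau(\widehat\theta)-\frac{n-1}{n}\sum_{i=1}^n\tau(\theta_i). \tag{2}$$

### 1.1 From the plug-in bias to a deleted diagonal

**The quadratic barrier:** The plug-in bias is typically of order $d/n$, so it is visible at the scale $n^{-1/2}$ unless $d^2/n\to0$ [Por88]. Lin et al. [Lin+24, Theorem 2] showed that the jackknife relaxes this requirement to $d^{3/2}/n\to0$, up to logarithms. Theirs is the only proof of this result that we know. It occupies Section 4 and Appendices A–C and G of their paper. Its tools include Adamczak's empirical process inequality [Ada08], a truncated matrix Bernstein inequality, a $U$-statistic bound from [Su+23], a covering of $\Theta$, and von Neumann's trace inequality.

**Related approaches:** Cattaneo et al. [Cat+19] analyze the jackknife for two-step estimators when $d=O(\sqrt n)$. Chang et al. [Cha+23] reach the $d^{3/2}$ scaling for least squares with an explicit bias correction. Other estimators give higher-order corrections for functionals of covariance operators [Kol22] and of means [Cha+26]. Deterministic LOO expansions appear in [Kuc18, Gio+19], and we follow those papers in separating the calculus from the probability.

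**What is borrowed and what is new:** From [Lin+24] we take the device of adding a linear combination of the estimating equations to $\tau$, the resulting quadratic form, and the use of independence between $\theta_i$ and $Z_i$. The estimates in our Lemma 3 are versions of their Lemmas 1 and 3. We use none of their results. The simplification comes from two steps.

1. We bound averages of *absolute values* of directional derivatives. Sums of the form $\sum_i\{f_i(\theta_i)-f_i(\widehat\theta)\}$ are then controlled deterministically, whatever the dependence among the $\theta_i$ (Lemma 1). This lemma reduces their Appendix C.3 to a few lines, and also handles the cross terms of their Appendices B.2–B.3. Behind it is the classical fact that the identity on Euclidean $\mathbb R^d$ has $1$-summing norm of order $\sqrt d$ [Gor69].

2. We leave the *empirical* Hessian in the quadratic form. Random-partition decoupling ([Bou+87]; see [Ver18, Section 6.1]) still applies if the Hessian is split along with the sample (Lemma 4). This replaces both the matrix Bernstein step and the $U$-statistic bound.

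**Notation:** A bar denotes an average over $i\in[n]$, as in $\bar h=\frac1n\sum_ih_i$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a tensor, and $\|Y\|_{L^p}:=(\mathbb E\|Y\|^p)^{1/p}$. The letters $u,v,w,s$ denote unit vectors. We write $\nabla^kh[u,v_1,\dots,v_k]$ for the derivative of $\langle u,h\rangle$ in $\theta$ along $v_1,\dots,v_k$. The expressions $a\lesssim b$ and $a=O(b)$ hide only a factor polynomial in the parameters $(L,\sigma/\gamma,K)$ defined below. They hide no logarithms.

## 2 Main results

Section 2.1 recalls the conditions of [Lin+24]. Section 2.2 states the two bounds and the main deterministic lemma.

### 2.1 Regularity conditions

Let $\|X\|_{\Psi_\alpha}:=\inf\{\lambda>0:\mathbb E\exp(|X/\lambda|^\alpha)\le2\}$ and $J:=\mathbb E\,\nabla h(Z,\theta^*)$.

**(Smooth)** The functional $\tau$ is $C^3$, and $\tau,\nabla\tau,\nabla^2\tau$ are $L$-Lipschitz on $\Theta$. Thus $\|\nabla^k\tau\|\le L$ on $\Theta$ for $k=1,2,3$.

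**(Tail)** The map $\theta\mapsto h(Z,\theta)$ is $C^3$. For all $\theta\in\Theta$ and all $u,v,w,s$,

$$\|\langle u,h(Z,\theta)\rangle\|_{\Psi_1}\le\sigma,\qquad\|\nabla h(Z,\theta)[u,v]\|_{\Psi_1}\le\sigma,$$

$$\Big\|\sup_{\theta\in\Theta}|\nabla^2h(Z,\theta)[u,v,w]|\Big\|_{\Psi_{2/3}}\le\sigma,\qquad\sup_{\theta\in\Theta}|\nabla^3h(Z,\theta)[u,v,w,s]|\le b(Z,u)F(Z,u,v,w,s),$$

where $\|b(Z,u)\|_{\Psi_1}\le1$ and $\|F(Z,u,v,w,s)\|_{\Psi_{2/3}}\le\sigma$.

**(Conv)** The smallest singular value of $J$ is at least $\gamma>0$. For each $\delta\in(0,1)$, the $Z$-estimate computed from $m$ samples lies within distance $K\sqrt{(d+\log(1/\delta))(\log m)/m}$ of $\theta^*$ with probability at least $1-\delta$.

The $Z$-estimator is a fixed measurable rule for selecting a root. Hence $\theta_i$ is a function of $(Z_j)_{j\neq i}$, and (Conv) applies to it with $m=n-1$. Both facts are also used in [Lin+24, Appendix C]. That paper takes $\Theta$ to be bounded, and $K$ to be polynomial in its radius and in $(L,\sigma,1/\gamma)$. We do not need boundedness.

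### 2.2 Non-asymptotic bounds

Set $\eta:=-J^{-\top}\nabla\tau(\theta^*)$, and define

$$g_i(\theta):=\tau(\theta)-\tau(\theta^*)+\langle\eta,\,h_i(\theta)-h_i(\theta^*)\rangle, \tag{3}$$

$$\psi_i:=-J^{-1}h_i(\theta^*),\qquad\phi_i:=\nabla g_i(\theta^*),\qquad M_i:=\nabla^2g_i(\theta^*),\qquad M:=\mathbb EM_1 .$$

The vectors $\psi_i$ are centered, and by the choice of $\eta$ so are the $\phi_i$. The noise and bias terms are

$$W_n:=\frac1{\sqrt n}\sum_{i=1}^n\langle\eta,h_i(\theta^*)\rangle,\qquad B_d:=\mathbb E\Big[\langle\phi_1,\psi_1\rangle+\tfrac12M[\psi_1,\psi_1]\Big].$$

These are the quantities of [Lin+24], with transposes and signs made consistent. That paper prints $J^{-1}$ in the definition of $\eta$, and uses both $\mathbb E\nabla h$ and its negative as the Jacobian. The transpose is forced: for $h(z,\theta)=z+J\theta$ and linear $\tau$, the rescaled jackknife error equals our $W_n$ exactly. The signs affect only $B_d$.

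Fix $\delta\in(0,1)$. For a sufficiently large $C_0$, polynomial in $(L,\sigma/\gamma,K)$, we assume that

$$n\ge C_0\big\{d^{3/2}+d\log^2(n/\delta)\big\}. \tag{4}$$

This follows from the condition $n\ge C\log^3(n/\delta)\,(d+\log(n/\delta))^{3/2}$ of [Lin+24] with $C=5C_0$. Define

$$\varepsilon_n:=\sqrt{\frac dn}\,\log(n/\delta)+\frac{d^{3/2}}n\log^4(n/\delta).$$

**Theorem 1 (Plug-in).** *Assume (Smooth), (Tail), (Conv) and (4). With probability at least $1-\delta$,*

$$\Big|\sqrt n\,\{\tau(\widehat\theta)-\tau(\theta^*)\}-W_n-\frac{B_d}{\sqrt n}\Big|\lesssim\varepsilon_n .$$

**Theorem 2 (Jackknife).** *Under the same assumptions, with probability at least $1-\delta$,*

$$\big|\sqrt n\,\{\widehat\tau_{\rm jac}-\tau(\theta^*)\}-W_n\big|\lesssim\varepsilon_n .$$

The proofs are in Sections 3.2 and 3.3. These results imply Theorems 1 and 2 of [Lin+24], whose bounds are $\{\sqrt{d/n}+d^{3/2}/n\}$ times $\log^5(n/\delta)$ and $\log^{13/2}(n/\delta)$ respectively.

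The following deterministic inequality does most of the work in the LOO analysis.

**Lemma 1.** *Let $f_1,\dots,f_n:\Theta\to\mathbb R$ be $C^2$ functions such that, for all $v,w$,*

$$\frac1n\sum_i|\nabla f_i(\theta^*)[v]|\le K_1\qquad\text{and}\qquad\frac1n\sum_i\sup_{\theta\in\Theta}|\nabla^2f_i(\theta)[v,w]|\le K_2 .$$

*Given any $x,x_1,\dots,x_n\in\Theta$, set $\kappa:=2\sqrt d\,\max_i\|x_i-x\|$. Then*

$$\frac1n\sum_i|f_i(x_i)-f_i(x)|\le\kappa\,\big\{K_1+K_2(\|x-\theta^*\|+\kappa)\big\}.$$

The proof is in Appendix A.1. A single Jacobian $\nabla h_i$ can have operator norm of order $d$, as it does in linear regression. Bounding the increments one at a time by operator norms would therefore cost a factor $d$, whereas Lemma 1 costs $\sqrt d$.

## 3 Proofs

We first approximate the plug-in error by a linear term plus a quadratic form. Theorem 1 then follows by averaging the diagonal of this form, and Theorem 2 by showing that the jackknife subtracts it.

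### 3.1 The quadratic approximation

**Normalization.** Translate so that $\theta^*=0$, and replace $h$ by $-J^{-1}h$. This changes none of $\widehat\theta$, $\theta_i$, $g_i$, $\psi_i$ and $W_n$. For each $u$ we have $\langle u,-J^{-1}h\rangle=\lambda\langle u',h\rangle$ with $u'$ a unit vector and $0<\lambda\le1/\gamma$. So (Tail) persists, with $\sigma/\gamma$ in place of $\sigma$. From now on,

$$J=-I,\qquad\|\eta\|\le L,\qquad\psi_i=h_i(0),\qquad\phi_i=(\nabla h_i(0)+I)^\top\eta .$$

Set

$$\ell:=2\lceil\log(n/\delta)\rceil\qquad\text{and}\qquad r:=\ell\sqrt{d/n}.$$

We take $C_0\ge25$, so that (4) gives $n\ge25$ and $r\le4/\sqrt{C_0}<1$. No hidden constant below depends on $C_0$. Markov's inequality gives, for any random variable $Y$,

$$\mathbb P\big(|Y|>e\|Y\|_{L^\ell}\big)\le e^{-\ell}\le(\delta/n)^2. \tag{5}$$

**A good event.** Define the absolute averages

$$A_1:=\sup_{u,v}\frac1n\sum_i|\nabla h_i(0)[u,v]|,\qquad A_2:=\sup_{u,v,w}\frac1n\sum_i\sup_{\theta\in\Theta}|\nabla^2h_i(\theta)[u,v,w]| .$$

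Then $\|\nabla^2\bar h\|\le A_2$ on $\Theta$. By (3), for all $v,w$,

$$\frac1n\sum_i\sup_{\theta\in\Theta}|\nabla^2g_i(\theta)[v,w]|\le L(1+A_2). \tag{6}$$

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $i\in[n]$,*

$$\|\widehat\theta\|+\|\theta_i\|\lesssim r,\qquad\|\nabla\bar h(0)+I\|\lesssim r, \tag{7a}$$

$$A_1+A_2\lesssim1,\qquad\sup_{\theta\in\Theta}\|\nabla^3\bar g(\theta)\|\lesssim\ell, \tag{7b}$$

$$\|\psi_i\|+\|\phi_i\|\lesssim\sqrt n\,r,\qquad\|h_i(\theta_i)-\psi_i\|\lesssim\sqrt n\,r^2 . \tag{7c}$$

The proof is in Appendix B.1. Let $\mathcal C\subseteq\Theta$ be the convex hull of $0,\widehat\theta,\theta_1,\dots,\theta_n$. Since $\nabla\bar g(0)=\bar\phi=(\nabla\bar h(0)+I)^\top\eta$, the bounds (6), (7a) and (7b) show that on $\mathcal E$, for all $\theta\in\mathcal C$,

$$\|\nabla\bar h(\theta)+I\|\lesssim r,\qquad\|\nabla\bar g(\theta)\|\lesssim r,\qquad\|\bar M\|\lesssim1,\qquad\|\nabla^2\bar g(\theta)-\bar M\|\lesssim\ell r . \tag{8}$$

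**Controlling the roots.** Let $\Delta_i:=\widehat\theta-\theta_i$.

**Lemma 3.** *On $\mathcal E$, for all $i\in[n]$,*

$$\|\widehat\theta-\bar\psi\|\lesssim r^2,\qquad\|\Delta_i\|\lesssim\frac r{\sqrt n},\qquad\Big\|\Delta_i-\frac{\psi_i}n\Big\|\lesssim\frac{r^2}{\sqrt n},\qquad\Big\|\sum_j\Delta_j\Big\|\lesssim r^2 .$$

The proof is in Appendix A.2. The second bound implies that

$$\kappa:=2\sqrt d\,\max_i\|\Delta_i\|\lesssim r^2. \tag{9}$$

**Controlling the quadratic form.** Split $\langle\bar\phi,\bar\psi\rangle+\frac12\bar M[\bar\psi,\bar\psi]=U+D$ into its off-diagonal and diagonal parts,

$$U:=\frac1{n^2}\sum_{i\ne j}\Big\{\langle\phi_i,\psi_j\rangle+\tfrac12\bar M[\psi_i,\psi_j]\Big\},\qquad D:=\frac1{n^2}\sum_i\Big\{\langle\phi_i,\psi_i\rangle+\tfrac12\bar M[\psi_i,\psi_i]\Big\}.$$

Recall that $\bar g(0)=0$. On $\mathcal E$, Taylor's theorem, (8) and the first bound of Lemma 3 give

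$$\bar g(\widehat\theta)=\langle\bar\phi,\widehat\theta\rangle+\tfrac12\bar M[\widehat\theta,\widehat\theta]+O(\ell r^3)=U+D+O(\ell r^3). \tag{10}$$

**Lemma 4.** *We have $\|U\|_{L^\ell}\lesssim\ell\sqrt d/n$.*

The proof is in Appendix B.2. By (5), outside an event of probability at most $\delta/4$,

$$\sqrt n\,(|U|+\ell r^3)\lesssim\ell\sqrt{d/n}+\ell^4d^{3/2}/n\lesssim\varepsilon_n . \tag{11}$$

### 3.2 Proof of Theorem 1

Average (3) at $\theta=\widehat\theta$ and use $\bar h(\widehat\theta)=0$. This gives the exact identity

$$\tau(\widehat\theta)-\tau(0)=W_n/\sqrt n+\bar g(\widehat\theta). \tag{12}$$

Appendix B.3 shows that

$$\|nD-B_d\|_{L^\ell}\lesssim\ell d^{3/2}/\sqrt n . \tag{13}$$

By (5), it follows that $\sqrt n\,|D-B_d/n|\lesssim\varepsilon_n$ with probability at least $1-\delta/4$. Together with (10)–(12), this proves the theorem. ∎

### 3.3 Proof of Theorem 2

**An exact decomposition.** Sum $g_j(\theta_i)$ over $j\ne i$ and use (1). This gives the LOO version of (12):

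$$(n-1)\{\tau(\theta_i)-\tau(0)\}=\sum_{j\ne i}\langle\eta,\psi_j\rangle+n\bar g(\theta_i)-g_i(\theta_i).$$

Average this identity over $i$ and subtract it from $n$ times (12). By (2),

$$\widehat\tau_{\rm jac}-\tau(0)-\frac{W_n}{\sqrt n}=\bar g(\widehat\theta)-\underbrace{\frac1n\sum_i\{g_i(\widehat\theta)-g_i(\theta_i)\}}_{=:T_1}-\underbrace{\sum_i\{\bar g(\theta_i)-\bar g(\widehat\theta)\}}_{=:T_2}. \tag{14}$$

We show that on $\mathcal E$, the terms $T_1$ and $T_2$ match the two halves of $D$.

**The term $T_1$.** Apply Lemma 1 to $f_i=g_i-\langle\phi_i,\cdot\rangle$, with $x=\widehat\theta$ and $x_i=\theta_i$. Here $K_1=0$, and $K_2\lesssim1$ by (6). By (9), the lemma's bound is $O(r^3)$. Hence

$$T_1=\frac1n\sum_i\langle\phi_i,\Delta_i\rangle+O(r^3)=\frac1{n^2}\sum_i\langle\phi_i,\psi_i\rangle+O(r^3).$$

The second step uses $\|\phi_i\|\,\|\Delta_i-\psi_i/n\|\lesssim r^3$, from (7c) and Lemma 3.

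**The term $T_2$.** By Taylor's theorem at $\widehat\theta$, there are points $\xi_i\in\mathcal C$ such that

$$T_2=-\Big\langle\nabla\bar g(\widehat\theta),\sum_i\Delta_i\Big\rangle+\frac12\sum_i\nabla^2\bar g(\xi_i)[\Delta_i,\Delta_i].$$

We apply (8) and Lemma 3. The inner product is $O(r\cdot r^2)$. In each of the $n$ summands, replacing $\nabla^2\bar g(\xi_i)$ by $\bar M$ costs $O(\ell r^3/n)$, and then replacing $\Delta_i$ by $\psi_i/n$ costs $O(r^3/n)$. Hence

$$T_2=\frac1{2n^2}\sum_i\bar M[\psi_i,\psi_i]+O(\ell r^3).$$

**Combining the terms.** We have shown that $T_1+T_2=D+O(\ell r^3)$. By (10), the right side of (14) is therefore $U+O(\ell r^3)$ on $\mathcal E$. The bound (11) completes the proof. ∎

## 4 Discussion

Up to a remainder of order $\ell r^3$, the nonlinear part of the plug-in error is $U+D$, and that of the jackknife error is $U$. The classical picture of the jackknife as deleting a diagonal thus holds throughout the range covered by [Lin+24].

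The exponent $3/2$ enters twice. It keeps averages of $\Psi_{2/3}$ variables bounded uniformly over directions, and it makes $\sqrt n\,r^3$ small. We have not revisited the jackknife variance estimate of [Lin+24, Proposition 1].

Lemma 1 places no restriction on how the points $x_i$ depend on the data, and the independence of $\theta_i$ and $Z_i$ is used only for (7c). It would be interesting to know whether the same approach applies to grouped jackknives or to dependent samples.

## A Proofs: deterministic lemmas

### A.1 Proof of Lemma 1

We may take $\theta^*=0$. A standard Gaussian vector $G\in\mathbb R^d$ satisfies $\|a\|=\sqrt{\pi/2}\;\mathbb E|\langle a,G\rangle|$ for every $a$, and $\mathbb E\|G\|\le\sqrt d$. So any vectors $a_1,\dots,a_n\in\mathbb R^d$ satisfy

$$\frac1n\sum_i\|a_i\|\le2\sqrt d\;\sup_v\frac1n\sum_i|\langle a_i,v\rangle| . \tag{15}$$

By the mean value theorem, $f_i(x_i)-f_i(x)=\langle\nabla f_i(y_i),x_i-x\rangle$ for some $y_i$ on the segment from $x$ to $x_i$. The symmetric matrices $H_i:=\int_0^1\nabla^2f_i(ty_i)\,dt$ satisfy $\frac1n\sum_i|H_i[v,w]|\le K_2$ for all $v,w$. Moreover,

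$$\langle\nabla f_i(y_i),v\rangle=\nabla f_i(0)[v]+H_i[v,x]+\langle H_iv,\,y_i-x\rangle .$$

Inequality (15) with $a_i=H_iv$ gives $\frac1n\sum_i\|H_iv\|\le2\sqrt d\,K_2$. Therefore

$$\frac1n\sum_i|\langle\nabla f_i(y_i),v\rangle|\le K_1+K_2\|x\|+K_2\kappa\qquad\text{for every }v.$$

Apply (15) again with $a_i=\nabla f_i(y_i)$, and multiply by $\max_i\|x_i-x\|$. ∎

### A.2 Proof of Lemma 3

By (8), there is a constant $C_1\lesssim1$ such that $\|\nabla\bar h+I\|\le C_1r$ on $\mathcal C$. Taking $C_0\ge64C_1^2$ ensures that $C_1r\le1/2$. Integrating along the segment from $y$ to $\widehat\theta$, and using $\bar h(\widehat\theta)=0$, gives

$$\|\widehat\theta-y-\bar h(y)\|\le C_1r\,\|\widehat\theta-y\|\qquad\text{for all }y\in\mathcal C.$$

The choice $y=0$ gives the first claim.

Next take $y=\theta_i$. By (1) we have $\bar h(\theta_i)=h_i(\theta_i)/n$, so

$$\|\Delta_i-h_i(\theta_i)/n\|\le C_1r\|\Delta_i\| .$$

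With (7c), this yields $\|\Delta_i\|\le2\|h_i(\theta_i)\|/n\lesssim r/\sqrt n$, and then $\|\Delta_i-\psi_i/n\|\lesssim r^2/\sqrt n$. In particular, (9) holds.

For the last claim, Taylor's theorem gives $h_i(\theta_i)/n=\bar h(\theta_i)=-\nabla\bar h(\widehat\theta)\Delta_i+O(r^2/n)$. Sum over $i$ and use $\sum_ih_i(\widehat\theta)=0$ to get

$$\nabla\bar h(\widehat\theta)\sum_i\Delta_i=\frac1n\sum_i\{h_i(\widehat\theta)-h_i(\theta_i)\}+O(r^2).$$

For each $u$, apply Lemma 1 to $f_i=\langle u,h_i\rangle$, with $K_1=A_1$, $K_2=A_2$, $x=\widehat\theta$ and $x_i=\theta_i$. By (9), the average on the right has norm $O(r^2)$. Since $\|\nabla\bar h(\widehat\theta)^{-1}\|\le2$, the claim follows. ∎

## B Proofs: probabilistic lemmas

Say that a random variable $X$ has *type $a$* if $\|X\|_{L^k}\lesssim k^a$ for all $k\ge1$. Integrating the tail shows that $\|X\|_{\Psi_{1/a}}\le\sigma$ implies $\mathbb E|X|^k\le2\sigma^k\Gamma(ak+1)$. Hence the $\Psi_1$ variables in (Tail) have type $1$, and the $\Psi_{2/3}$ variables have type $3/2$. In particular, $\langle v,\psi_i\rangle$ and $\langle v,\phi_i\rangle$ have type $1$.

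We use three standard facts, in which $p\ge2$ is an even integer. They are proved in Appendix C.

* *Sums.* If $X_1,\dots,X_m$ are independent and of type $a\in[1,2]$, and $m\le n$, then
$$\Big\|\frac1n\sum_{i=1}^m(X_i-\mathbb EX_i)\Big\|_{L^p}\lesssim\sqrt{\frac pn}+\frac{p^a}n. \tag{16}$$
* *Nets.* If a random function $N(v_1,\dots,v_k)$, with $k\le3$, is a seminorm in each argument, and $p\ge d$, then
$$\Big\|\sup_{v_1,\dots,v_k}N(v_1,\dots,v_k)\Big\|_{L^p}\lesssim\sup_{v_1,\dots,v_k}\|N(v_1,\dots,v_k)\|_{L^p}, \tag{17}$$
where both suprema are over unit vectors.
* *Coordinates.* A random vector $Y\in\mathbb R^m$ satisfies
$$\|Y\|_{L^p}\le\sqrt m\,\max_k\|Y_k\|_{L^p}. \tag{18}$$

### B.1 Proof of Lemma 2

**The estimates.** Apply (Conv) at level $\delta/(4n)$ to each of $\widehat\theta,\theta_1,\dots,\theta_n$. Since $\log(4n/\delta)\le\ell$ and $d+\ell\le2d\ell$, all of them have norm $O(r)$, except with probability at most $\delta/3$.

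**The averages.** Write $\eta=\|\eta\|u_0$ with $u_0$ a unit vector. Set $b_i:=1+|b(Z_i,u_0)|$ and

$$A_3:=\sup_{v,w,s}\frac1n\sum_i\frac1{b_i}\sup_{\theta\in\Theta}|\nabla^3h_i(\theta)[u_0,v,w,s]| .$$

Then $\sup_\theta\|\nabla^3\bar g(\theta)\|\le L+LA_3\max_ib_i$.

Take $p:=2(d+\ell)$, so that $p^{3/2}\lesssim n$ by (4). For fixed directions, the average defining each of $A_1,A_2,A_3$ has i.i.d. summands of type $3/2$. By (16), its $L^p$ norm is $O(1+\sqrt{p/n}+p^{3/2}/n)=O(1)$. Similarly, $|(\nabla\bar h(0)+I)[u,v]|$ has $L^p$ norm $O(\sqrt{p/n})=O(r)$. These four expressions are seminorms in each direction, so (17) gives

$$\|A_1\|_{L^p}+\|A_2\|_{L^p}+\|A_3\|_{L^p}\lesssim1,\qquad\|\nabla\bar h(0)+I\|_{L^p}\lesssim r . \tag{19}$$

**The individual terms.** We have $\|b_i\|_{L^\ell}\lesssim\ell$. By (18), we also have $\|\psi_i\|_{L^\ell}+\|\phi_i\|_{L^\ell}\lesssim\ell\sqrt d=\sqrt n\,r$.

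For a fixed $\theta\in\Theta$, write $h_i(\theta)-\psi_i=\int_0^1\nabla h_i(t\theta)\,\theta\,dt$. By (Tail) and Minkowski's inequality, each coordinate has $L^\ell$ norm $O(\ell\|\theta\|)$. Since $\theta_i$ is independent of $Z_i$, we may condition on it and apply (18). The ratio $R_i:=\|h_i(\theta_i)-\psi_i\|/\|\theta_i\|$, with $0/0:=0$, thus satisfies $\|R_i\|_{L^\ell}\lesssim\sqrt n\,r$.

**Union bound.** Apply (5) to the four variables in (19) and to the $4n$ variables $b_i,\|\psi_i\|,\|\phi_i\|,R_i$. The additional failure probability is at most $(4n+4)(\delta/n)^2\le\delta/6$. On the remaining event, (7a)–(7c) all hold. ∎

### B.2 Proof of Lemma 4

For $S\subseteq[n]$, put $\psi_S:=\frac1n\sum_{i\in S}\psi_i$, and define $\phi_S$ and $M_S$ in the same way. Let $\mathbb E_S$ denote the average over all subsets $S$. For $i\ne j$, exactly one quarter of the subsets contain $i$ but not $j$. Since $\bar M=M_S+M_{S^c}$,

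$$U=4\,\mathbb E_S\Big\{\langle\phi_S,\psi_{S^c}\rangle+\tfrac12(M_S+M_{S^c})[\psi_S,\psi_{S^c}]\Big\}=4\,\mathbb E_S\,\langle\phi_S+M_S\psi_S,\ \psi_{S^c}\rangle .$$

For the second equality, exchange $S$ and $S^c$ in the term containing $M_{S^c}$ and use the symmetry of the Hessians.

Now fix $S$. The vector $Y:=\phi_S+M_S\psi_S$ depends only on $(Z_i)_{i\in S}$, so it is independent of the centered sum $\psi_{S^c}$. Applying (16) conditionally on $Y$ gives

$$\|\langle Y,\psi_{S^c}\rangle\|_{L^\ell}\lesssim\sqrt{\ell/n}\;\|Y\|_{L^\ell}.$$

By (16) and (18), both $\phi_S$ and $\psi_S$ have $L^{2\ell}$ norm $O(\sqrt{d\ell/n})$. By (6) we have $\|M_S\|\le L(1+A_2)$, which has $L^{2\ell}$ norm $O(1)$ by (19). The Cauchy–Schwarz inequality then gives $\|Y\|_{L^\ell}\lesssim\sqrt{d\ell/n}$. Averaging over $S$ with Minkowski's inequality proves the lemma. ∎

### B.3 Proof of the bound (13)

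This bound is needed only for Theorem 1. Let $\widehat\Sigma:=\frac1n\sum_i\psi_i\psi_i^\top$ and $\Sigma:=\mathbb E\widehat\Sigma$. Using the trace inner product on matrices,

$$nD-B_d=\frac1n\sum_i\big\{\langle\phi_i,\psi_i\rangle-\mathbb E\langle\phi_i,\psi_i\rangle\big\}+\tfrac12\langle\bar M,\widehat\Sigma-\Sigma\rangle+\tfrac12\langle\bar M-M,\Sigma\rangle .$$

The variable $\langle\phi_i,\psi_i\rangle/d$ and all entries of $\psi_i\psi_i^\top$ and $M_i$ have type $2$. By (16) and $\ell\le\sqrt n$, their centered averages have $L^{2\ell}$ norm $O(\ell/\sqrt n)$. So the first term is $O(d\ell/\sqrt n)$ in $L^{2\ell}$, and by (18) so are the Frobenius norms of $\widehat\Sigma-\Sigma$ and $\bar M-M$.

Finally, $\|\bar M\|_{\rm F}\le\sqrt d\,L(1+A_2)$ and $\|\Sigma\|_{\rm F}\le\sqrt d\,\|\Sigma\|\lesssim\sqrt d$. The claim follows from (19) and the Cauchy–Schwarz inequality. ∎

## C Elementary moment bounds

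**Proof of (16).** Sharp forms of this inequality appear in [Hit+97, Lat97]; a direct expansion suffices here. After centering and rescaling, we may assume that $\mathbb EX_i=0$ and $\|X_i\|_{L^k}\le k^a$ for all $k$. For $2\le k\le p$, the inequalities $k!\ge(k/e)^k$ and $k^2\le e^k$ give

$$\frac{\mathbb E|X_i|^k}{k!}\le e^kk^{(a-1)k}\le e^{2k}p^{(a-1)(k-2)} .$$

Expand $\mathbb E(\sum_iX_i)^p$ by the multinomial theorem. A nonzero term involves $j\le p/2$ distinct indices, each with exponent at least $2$. There are at most $n^j/j!$ choices of indices and $\binom{p-1}{j-1}$ choices of exponents. Each such term is at most $p!\,e^{2p}p^{(a-1)(p-2j)}$. Since $p!/j!\le p^{p-j}$,

$$\mathbb E\Big(\sum_iX_i\Big)^p\le e^{2p}\sum_{j=1}^{p/2}\binom{p-1}{j-1}(\sqrt{np})^{2j}(p^a)^{p-2j}\le\big\{2e^2(\sqrt{np}+p^a)\big\}^p .\qquad∎$$

**Proof of (17).** By the usual volume comparison, the unit sphere has a $1/4$-net $\mathcal N$ with at most $9^d$ points. Moving the arguments of $N$ onto the net one at a time gives $\sup N\le\max_{\mathcal N^k}N+\frac34\sup N$. The supremum is finite, because $N$ is a seminorm in each of finitely many finite-dimensional arguments. Hence $\sup N\le4\max_{\mathcal N^k}N$. Bounding the $p$-th power of the maximum by a sum of $p$-th powers proves (17) with constant $4\cdot9^{3d/p}\le4\cdot9^3$. ∎

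**Proof of (18).** Apply the triangle inequality in $L^{p/2}$ to $\sum_kY_k^2$. ∎
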